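\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Policy Gradient for $\ell_p$-Robust Markov Decision Processes\\
in Polynomial Time, Independently of the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The policy gradient of a Markov decision process (MDP) can be estimated from rollouts, with no critic and at a cost that ignores the number of states. In a robust MDP the rollouts must follow the worst kernel, which is itself the solution of a control problem. Known estimators therefore enumerate the states, rely on an accurate critic, or take time exponential in the horizon. We remove this obstacle for episodic MDPs with $s$- or $(s,a)$-rectangular $\ell_p$-ball uncertainty, $p>1$. The nominal kernel and the radii are arbitrary, and transition probabilities are constrained to be nonnegative. Given a nominal simulator that reports the probability of the transition it draws, we sample exactly from an admissible $\eps$-worst kernel and estimate the robust return and its gradient within $\eps$. The cost is $(qH/\eps)^{O(q^3)}$, where $H$ is the effective horizon and $q$ is the conjugate of $p$. It does not depend on the numbers of states and actions. We also show that the exponent of $1/\eps$ must be at least $q$. Hence a polynomial estimator of this kind exists if and only if $p>1$.
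\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) scores a policy by its return under the least favorable kernel in an uncertainty set \cite{iyengar,nilim,wiesemann}. Rectangular robust MDPs are well understood when the model can be written down. Polytopic $(s,a)$-rectangular instances can now even be solved exactly in polynomial time \cite{suilen}.

Policy gradient methods are meant for models that cannot be written down. REINFORCE \cite{williams} estimates the gradient of any differentiable policy within $\eps$ from $\mathrm{poly}(H/\eps)$ simulated transitions, where $H$ is the effective horizon. It needs no critic, and the number of states plays no role. One would like the same guarantee for the robust gradient, using only a simulator of the nominal model.

Kumar, Derman, Geist, Levy and Mannor \cite{kumar} pursued this goal for $\ell_p$ balls. They showed that the worst kernel differs from the nominal one by a rank-one matrix, and deduced a closed form for the robust gradient. Two gaps remain. First, their formula is evaluated on the whole state space, and they leave open how to estimate the robust occupation measure from samples \cite[Sec.~4.2]{kumar}. Second, it treats the nonnegativity constraints as inactive. A ball of radius $\beta$ fits in the simplex only if every nominal probability is at least $\beta/2$, which excludes all sparse models. Once the constraints bind, the rank-one structure is lost. The adversary then faces a planning problem, and generic planning from a simulator takes time exponential in $H$ \cite{kearns}.

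We show that the adversary of an $\ell_p$ ball can nevertheless be simulated in polynomial time. We work with episodic MDPs and nonnegative rewards. The ball constrains the transitions between nonterminal states, and the remaining probability ends the episode. This agrees with the usual ball, up to a negligible error, when terminal states are numerous (Prop.~\ref{prop:usual}). Let $q$ be the conjugate exponent of $p$. Our contributions are as follows.
\textit{(i)} Iterating the adversary's best response contracts at rate $1/p$, whatever the discount factor.
\textit{(ii)} Each such iteration can be simulated from the previous one while multiplying the cost by a factor that depends only on $p$. This is the main technical step.
\textit{(iii)} Consequently, the robust value, a nearly worst occupation measure and the robust policy gradient can be obtained at cost $(qH/\eps)^{O(q^3)}$, with no function approximation and no dependence on the state or action space.
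\textit{(iv)} No bound of the form $\mathrm{poly}(H)\,\eps^{-k}$ holds with $k<q$. In particular, none holds for $p=1$.

\section{Related work}

The closest work is \cite{kumar}, which builds on the equivalence between robustness and regularization \cite{derman}. A robust gradient for contamination sets appears in \cite{wangzou}. Sample complexity bounds for $\ell_p$ and total variation balls are at least linear in the number of state-action pairs \cite{clavier,shi,tmlmc}. Methods for large spaces learn a critic, and their guarantees contain its approximation error \cite{zhou,li}. Wang et al.\ \cite{ewok} simulate a worst Kullback--Leibler kernel by drawing several successors and reweighting them with a critic. They show that the corresponding exact iteration converges at the rate of the discount factor. Our final sampler uses their resampling idea but needs no critic. Termination plays the same role for us as the fail state of \cite{panaganti}.

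A robust value is a repeatedly nested expectation. Multilevel Monte Carlo \cite{giles} gives polynomial dependence on $1/\eps$ for such quantities when the depth is fixed, with constants that grow exponentially in the depth \cite{syed,sen}. For optimal stopping, Chen and Goldberg \cite{chen} reduce the depth to $O(1/\eps)$, which is polynomial in the horizon for each fixed accuracy. We follow their plan of first making the depth independent of the horizon.

Our simulation also uses two classical devices. One compares a uniform variable with increasingly accurate bounds on a probability \cite{devroye,latuszynski}. The other spends inner samples only near a decision threshold \cite{hajiali}. The lazy simulation in our lower bound is in the spirit of composition theorems for query complexity \cite{gavinsky}. Table~\ref{tb:cost} compares the approaches.

\begin{table}[h]
\caption{Cost of evaluating a policy or its gradient in an MDP with $S$ states and $A$ actions.}
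\label{tb:cost}
\centering
\begin{tabular}{lll}
\toprule
\textsc{Setting} & \textsc{Cost} & \textsc{Reference}\\
\midrule
No uncertainty & $\mathrm{poly}(H/\eps)$ & \cite{williams}\\
\midrule
$\ell_p$ ball inside the simplex, known model & $\tilde O(S^2A)$ for fixed $H$ & \cite{kumar}\\
Tabular sampling & at least $SA$ & \cite{clavier,shi,tmlmc}\\
Learned critic & needs an accurate function class & \cite{zhou,li}\\
Generic nested simulation & exponential in $H$ & \cite{kearns,syed}\\
\midrule
Episodic $\ell_p$ ball, $p>1$, any radii & $(qH/\eps)^{O(q^3)}$ & Thm.~\ref{thm:main}\\
Episodic $\ell_p$ ball, lower bound & $\eps^{-k}$ for every $k<q$ & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Notation.} We write $x_+=\max(x,0)$ and $1/p+1/q=1$, and use the convention $\infty\cdot0=0$. The unmarked norm is Euclidean. The letter $C$ and the symbol $O(\cdot)$ hide absolute constants only. Throughout, $0<\eps\le1/2$.

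\subsection{Markov Decision Processes}

We consider a finite state space $\St$, finite action sets, an initial distribution $\mu$, rewards $R(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. We set $H=1/(1-\gamma)$. A \emph{kernel} $P$ has nonnegative rows $P(\cdot|s,a)$ of total mass at most one. The missing mass is the probability that the episode ends. Values and returns are normalized to lie in $[0,1]$:
\[
v^\pi_P(s)=(1-\gamma)\,\E\Big[\sum_{l\ge0}\gamma^lR(s_l,a_l)\Bigm|s_0=s\Big],
\qquad \rho^\pi_P=\sum_s\mu(s)v^\pi_P(s).
\]
The policy $\pi=\pi_\theta$ is positive and continuously differentiable in $\theta\in\mathbb R^d$, with $\norm{\nabla\log\pi(a|s)}\le1$. Draw $L$ with $\Pr(L=l)=(1-\gamma)\gamma^l$, run $\pi$ under $P$ up to time $L$, and set
\begin{equation}\label{eq:reinforce}
X=R(s_L,a_L),\qquad G=X\sum_{l\le L}\nabla\log\pi(a_l|s_l).
\end{equation}
Both are zero if the episode has ended. Then $\E X=\rho^\pi_P$ and $\E G=\nabla\rho^\pi_P$ \cite{williams}. The scores are martingale differences, so $\E\norm G^2\le\E(L+1)=H$.

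\subsection{Robust Markov Decision Processes}

Fix a nominal kernel $P_0$ and arbitrary nonnegative radii. The uncertainty set $\Uc$ is one of the following sets of kernels:
\begin{align*}
\Uc^{\mathtt{sa}}_p&=\{P:\norm{P(\cdot|s,a)-P_0(\cdot|s,a)}_p\le\beta_{s,a}\ \ \forall s,a\},\\
\Uc^{\mathtt{s}}_p&=\{P:\norm{P(\cdot|s,\cdot)-P_0(\cdot|s,\cdot)}_p\le\beta_{s}\ \ \forall s\}.
\end{align*}
The robust value $v^\pi_\Uc=\min_{P\in\Uc}v^\pi_P$ is the fixed point of the robust Bellman operator, and one kernel attains it at all states \cite{wiesemann}. The robust return is $\rho^\pi_\Uc=\min_{P\in\Uc}\rho^\pi_P$, and any minimizer is called a \emph{worst kernel}. As in \cite{kumar}, the \emph{robust policy gradient} $\partial\rho^\pi_\Uc$ is $\nabla\rho^\pi_P$ with $P$ frozen at a worst kernel.

\subsection{Simulator}

A call at $(s,a)$ returns $R(s,a)$ and a transition drawn from $P_0(\cdot|s,a)$. If the episode continues to $s'$, the call also reports the number $P_0(s'|s,a)$. We may sample from $\mu$, sample and evaluate $\pi$ and its score, and read the radii. Our algorithms query only states they have already seen. \emph{Cost} counts these calls and real arithmetic operations, with an operation on gradient vectors counted once.

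For $p=\infty$, the kernel $(P_0-\beta)_+$ lies below every member of $\Uc$, so it is a worst kernel. It is simulated by ending the episode with probability $\min\{1,\beta/P_0(s'|s,a)\}$ after each nominal transition. We therefore assume $1<p<\infty$ in all upper bounds.

\section{Towards a sampler: Simulating the worst quantities}

We first describe the worst kernel and a fast iteration that converges to it. We then simulate this iteration to obtain robust values, and use the values to sample from a nearly worst occupation measure. All proofs are in the appendix.

\subsection{Worst Kernel}

Since values are nonnegative, the adversary never gains by increasing a transition probability. The following problem captures what it can do under either kind of rectangularity.

\begin{definition}[Thinning problem]
A thinning problem has a set of nodes and a discount $\lambda\in[1/2,1)$. We write $\Lambda=1/(1-\lambda)$. At each node, one of finitely many outcomes is drawn. It determines a reward $r\in[0,1-\lambda]$, a next node $y$ and a price $c\in(0,\infty]$. The bracket $\av\cdot$ denotes expectation over this outcome, with functions of nodes evaluated at $y$.

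A \emph{rule} $t$ assigns to each outcome a probability of killing the process. It is \emph{admissible} if $\av{ct^p}\le1$ at every node. The value $V_t$ of a rule and the optimal value $v$ are the bounded solutions of
\[
V_t=\av r+\lambda\av{(1-t)V_t},\qquad
v=\av r+\lambda\big(\av v-\phi(v)\big),\qquad
\text{where }\ \phi(w)=\max_{t\text{ admissible}}\av{tw}.
\]
\end{definition}

For $\Uc^{\mathtt s}_p$, the nodes are the states and $\lambda=\gamma$. The outcome at $s$ is $(a,s')$, drawn from $\pi$ and $P_0$, with
\[
r=(1-\lambda)R(s,a),\qquad y=s',\qquad c=\frac{P_0(s'|s,a)^{p-1}}{\pi(a|s)\,\beta_s^p}.
\]
For $\Uc^{\mathtt{sa}}_p$, we split each step in two and take $\lambda=\sqrt\gamma$. Node $s$ draws $a\sim\pi$ and moves to node $(s,a)$ with $r=0$ and $c=\infty$. Node $(s,a)$ moves to $s'\sim P_0$ with $r=(1-\lambda)R(s,a)$ and $c=P_0(s'|s,a)^{p-1}/\beta_{s,a}^p$. In both cases, the end of the episode is an absorbing node of reward zero, always entered at price $\infty$. Note that $\Lambda\le2H$.

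Given $w\ge0$ and $\sigma>0$, define at each node
\begin{equation}\label{eq:response}
t^\sigma=\min\Big\{1,\Big(\frac{w(y)}{\sigma c}\Big)^{q-1}\Big\},\qquad
b^\sigma=c\,(t^\sigma)^p,\qquad B(\sigma)=\av{b^\sigma},
\end{equation}
and extend these to $\sigma=0$ by continuity. The budget $B$ is continuous and nonincreasing, and tends to zero. Let $\tau$ be the least $\sigma\ge0$ with $B(\sigma)\le1$. We call $t_w=t^\tau$ the \emph{best response} to $w$.

\begin{proposition}\label{prop:worst}
We have $\phi(w)=\av{t_ww}$. Admissible rules correspond to kernels $P_0(1-t)\in\Uc$. The optimal value on states is $v^\pi_\Uc$ for $\Uc^{\mathtt s}_p$ and $\frac{\lambda}{1+\lambda}v^\pi_\Uc$ for $\Uc^{\mathtt{sa}}_p$. A worst kernel is
\[
P_*(s'|s,a)=P_0(s'|s,a)(1-t_v)=\Big(P_0(s'|s,a)-\zeta_{s,a}\,v^\pi_\Uc(s')^{q-1}\Big)_+
\]
for some $\zeta_{s,a}\in[0,\infty]$. In the $s$-rectangular case, $\zeta_{s,a}=\zeta_s\,\pi(a|s)^{q-1}$.
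\end{proposition}

This is the analogue of the rank-one formula of \cite{kumar}, clipped at zero. After clipping, the perturbation can have full rank, and each $\zeta_{s,a}$ depends on the robust values of the successors of $s$.

\subsection{Iterated Best Responses}

\begin{theorem}\label{thm:contract}
If $v\le w\le v+\Delta$ for a constant $\Delta$, then $v\le V_{t_w}\le v+\Delta/p$.
\end{theorem}

The reason is that a wrong value estimate costs the adversary only in proportion to its killing probability, and a trajectory is killed at most once. For the simulation we need iterates that stay away from zero, so we add a margin:
\begin{equation}\label{eq:iterates}
w_0=2,\qquad w_{j+1}=V_{t_{w_j}}+\delta_{j+1},\qquad \delta_j=\Big(1-\frac1{2q}\Big)^j .
\end{equation}
We have $2q\delta_j/p+\delta_{j+1}\le(2q-1)\delta_j=2q\delta_{j+1}$. Induction with Thm.~\ref{thm:contract} therefore gives
\begin{equation}\label{eq:sandwich}
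v+\delta_j\le w_j\le\min\{2,\ v+2q\delta_j\}.
\end{equation}

\subsection{Robust Values}

By \eqref{eq:sandwich}, $O(q\log(q/\eps))$ iterations suffice. Plain nested Monte Carlo would multiply the cost by $\mathrm{poly}(H/\eps)$ at each of them, which is not polynomial overall. The next result replaces this factor by one that depends only on $p$.

A thinning problem is \emph{explicit} if each node has $M$ equally likely outcomes, which can be listed at cost $O(M)$. An \emph{estimator of $f$ with accuracy $\xi$} takes any node $x$ and returns a number within $\xi$ of $f(x)$ with probability at least $3/4$.

\begin{proposition}\label{prop:step}
Consider an explicit thinning problem. Let $0<\xi\le\delta\le1$ and $v+\delta\le w\le\min\{2,v+2q\delta\}$. Then $V_{t_w}$ has an estimator with accuracy $\xi$ that makes, for each integer $i\ge0$, at most $2^{Cq(i+1)}$ calls to an estimator of $w$ with accuracy $2^{i-Cq}\xi$. Its remaining cost is at most $M\Lambda(2^q/\xi)^{Cq}$.
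\end{proposition}

The number of calls at each relative accuracy does not depend on $\xi$, $M$ or the horizon. The estimator draws many nominal trajectories and attaches a uniform variable to every step, which decides whether the step is killed. Rough values settle almost all of these decisions. Finer values are requested only for undecided steps of trajectories that could still collect a reward, and the curvature of the ball makes such steps rare. Rough values are cheap because earlier iterates provide them.

\begin{theorem}\label{thm:value}
In any thinning problem whose outcomes can be sampled, and for any node $x$, one can compute $\hat v\in[0,1]$ with $\E|\hat v-v(x)|\le\eps$ at cost $\Lambda^3(q/\eps)^{O(q^3)}$.
\end{theorem}

\subsection{Robust Occupation Measure}

\begin{theorem}\label{thm:sampler}
For every policy $\pi$ there is a kernel $\hat P\in\Uc$ with $v^\pi_{\hat P}\le v^\pi_\Uc+\eps$ such that trajectories of $\pi$ under $\hat P$ can be sampled exactly, at cost $(qH/\eps)^{O(q^3)}$ per step.
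\end{theorem}

Stopping such a trajectory at the time $L$ of \eqref{eq:reinforce} gives an unbiased sample of the occupation measure of $\hat P$. No signed measure or importance weight is attached to it. The next lemma shows that a nearly worst kernel also has nearly the right gradient.

\begin{lemma}\label{lem:stable}
Every $P\in\Uc$ satisfies
$\norm{\nabla\rho^\pi_P-\nabla\rho^\pi_{P_*}}\le4\sqrt q\,H^{3/4}\,(\rho^\pi_P-\rho^\pi_\Uc)^{1/4}$.
\end{lemma}

In particular, all worst kernels give the same gradient. By Danskin's theorem \cite{danskin}, the robust return is differentiable in $\theta$, with gradient $\partial\rho^\pi_\Uc$.

\section{Robust Policy Gradient}

\begin{theorem}[Main result]\label{thm:main}
Let $1<p<\infty$, and let $\Uc$ be $\Uc^{\mathtt{sa}}_p$ or $\Uc^{\mathtt s}_p$ with any nominal kernel and any radii. At cost $(qH/\eps)^{O(q^3)}$, Alg.~\ref{alg} returns $\hat\rho$ and $\hat g$ such that, with probability at least $1-\eps$,
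\[
|\hat\rho-\rho^\pi_\Uc|\le\eps\qquad\text{and}\qquad\norm{\hat g-\partial\rho^\pi_\Uc}\le\eps .
\]
\end{theorem}

\begin{algorithm}[h]
\caption{Robust REINFORCE}\label{alg}
\begin{algorithmic}[1]
\State Set $e=\eps^4/(Cq^2H^4)$ and $M=\lceil e^{-2}\rceil$.
\For{$\lceil CH/\eps^3\rceil$ independent trajectories}
\State Draw $L$ and $s_0\sim\mu$.
\While{the trajectory is alive and has not reached $(s_L,a_L)$}
\State Draw $M$ outcomes at the current node.
\State Estimate $v$ at each of their next nodes, with mean error $e$. \Comment{Thm.~\ref{thm:value}}
\State Compute the best response $(t_1,\dots,t_M)$ to these estimates on the $M$ outcomes.
\State Follow the first outcome, and kill its transition with probability $t_1$.
\EndWhile
\State Record $X$ and $G$ as in \eqref{eq:reinforce}.
\EndFor
\State Return the averages of $X$ and $G$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:ascent}
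Suppose also that $\nabla^2\log\pi_\theta(a|s)$ has operator norm at most one for all $\theta$, $s$ and $a$. With probability at least $1-\eps$, gradient ascent with Alg.~\ref{alg} finds $\theta$ such that $\norm{\partial\rho^{\pi_\theta}_\Uc}\le\eps$, at total cost $(qH/\eps)^{O(q^3)}$.
\end{corollary}

\subsection{Complexity Analysis}

For $p\ge2$, the exponent in Thm.~\ref{thm:main} is an absolute constant. It grows as $p$ approaches one, and this cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $1\le p\le2$ and $k<q$. There is a discount factor for which the following holds for all sufficiently small $\eps$. Any algorithm that estimates $\rho^\pi_\Uc$ within $\eps$ with probability $2/3$ on all instances makes more than $\eps^{-k}$ simulator calls on some instance. The same is true for $\partial\rho^\pi_\Uc$, and under both kinds of rectangularity.
\end{theorem}

For $p>2$ we have $q<2$, and the same bound already holds for estimating a mean. The theorem also shows that for $p<2$ the rate $\eps^{-2}$ of REINFORCE is out of reach. Thus, at suitable horizons, no unbiased estimator has variance and expected cost bounded independently of the state space.

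The reported transition probabilities are also necessary.

\begin{proposition}\label{prop:density}
Let $1<p<\infty$ and $\gamma=1/2$. If the simulator does not report probabilities, estimating $\rho^\pi_\Uc$ within $1/20$ with probability $2/3$ takes $\Omega(\sqrt{2^{-q}|\St|})$ calls in the worst case.
\end{proposition}

\textbf{Generalization to other balls.} The relative ball $\sum_{s'}P_0\,|P/P_0-1|^p\le\beta_{s,a}^p$, which is a $\chi^2$ ball for $p=2$, is a thinning problem with price $\beta_{s,a}^{-p}$. Our upper bounds hold for its episodic version with the same proofs, and no probabilities need to be reported. They also extend to the usual ball, in which transitions to terminal states count towards the norm.

\begin{proposition}\label{prop:usual}
Let $P_0$ be stochastic on $\St\cup\mathcal F$, where $\mathcal F$ consists of $F$ absorbing states of reward zero. Suppose each row has at most $D$ successors in $\St$. Take the rectangular $\ell_p$ ball of stochastic kernels, with the norm computed over $\St\cup\mathcal F$. If $F\ge D(qH/\eps)^{Cq}$, then the conclusion of Thm.~\ref{thm:main} holds for this ball and each of its worst kernels.
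\end{proposition}

\section{Discussion}

For episodic $\ell_p$ balls with $p>1$, the robust policy gradient shares the property that makes ordinary policy gradient useful. It can be estimated in polynomial time from a nominal simulator, with no critic and no dependence on the size of the MDP.

The result concerns complexity. Our exponent is large, and we do not propose Alg.~\ref{alg} as a practical method. Its samples are unbiased for an $\eps$-worst kernel rather than for the exact one. Two questions remain open: the true exponent between $\max(2,q)$ and $O(q^3)$, and whether the rate $\eps^{-2}$ can be attained for $p\ge2$. The proofs also use that termination is the worst outcome. Without it, the adversary may target a single hidden bad state, which no method can locate at a cost independent of the state space.

\appendix

\section{Worst Kernel}

We use one comparison principle repeatedly. For any rule $t$, any bounded $f$ and any constant $a\ge0$,
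\begin{equation}\label{eq:once}
f\le\lambda\av{(1-t)f}+\lambda a\av t\ \text{ at all nodes}\quad\Longrightarrow\quad f\le a .
\end{equation}
Indeed, the hypothesis gives $f-a\le\lambda\av{(1-t)(f-a)}\le\lambda\sup(f-a)_+$.

\subsection{Proof of Proposition \ref{prop:worst}}

For an outcome of finite price and $z\ge0$, let
\[
\ell_\sigma(z)=\max_{0\le t\le1}\big(tz-\sigma ct^p/p\big).
\]
For an outcome of infinite price, let $\ell_\sigma=0$. At $z=w(y)$ the maximum is attained by $t^\sigma$. Every admissible $t$ and every $\sigma\ge0$ satisfy $\av{tw}\le\sigma/p+\av{\ell_\sigma(w)}$. Since $\tau(B(\tau)-1)=0$, equality holds for $t=t_w$ and $\sigma=\tau$. Hence
\begin{equation}\label{eq:dual}
\phi(w)=\av{t_ww}=\min_{\sigma\ge0}\{\sigma/p+\av{\ell_\sigma(w)}\},
\end{equation}
and the minimum is attained at $\tau$.

Replacing $P\in\Uc$ by $\min(P,P_0)$ keeps it in $\Uc$ and does not increase its value. A kernel below $P_0$ has the form $P_0(1-t)$. With our prices, its ball constraint reads $\av{ct^p}\le1$.

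In the $s$-rectangular case, $V_t$ is the value of this kernel. In the $(s,a)$-rectangular case, the reward of step $l$ has weight $(1-\lambda)\lambda^{2l+1}=\frac\lambda{1+\lambda}(1-\gamma)\gamma^l$, which gives the stated factor. By \eqref{eq:dual} we have $V_{t_v}=v$, so $P_*$ is a worst kernel. Its formula follows from \eqref{eq:response} and $(p-1)(q-1)=1$. \qed

\subsection{Proof of Theorem \ref{thm:contract}}

Fix a node, and let $\tau$ and $t=t_w$ be associated with $w$. For an outcome of finite price and $0<z\le w$,
\[
\ell_\tau'(z)=\min\{1,(z/\tau c)^{q-1}\}\ge t\,(z/w)^{q-1}.
\]
Integrating from $v$ to $w$ gives
\[
\ell_\tau(w)-\ell_\tau(v)\ge\frac{tw}q\Big(1-\frac{v^q}{w^q}\Big)\ge\frac{t(w-v)}q .
\]
The outer inequality also holds when $w=0$ or $c=\infty$. By \eqref{eq:dual},
\[
\phi(v)\le\frac\tau p+\av{\ell_\tau(v)}\le\av{tw}-\frac{\av{t(w-v)}}q=\av{tv}+\frac{\av{t(w-v)}}p .
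\]
Subtracting the equations that define $V_t$ and $v$ gives, for any rule $t$,
\begin{equation}\label{eq:difference}
V_t-v=\lambda\av{(1-t)(V_t-v)}+\lambda\big(\phi(v)-\av{tv}\big).
\end{equation}
For $t=t_w$, the last term lies between $0$ and $\lambda\av t\Delta/p$. Applying \eqref{eq:once} to $V_t-v$ and to $v-V_t$ proves the claim. \qed

\section{Robust Values}

\subsection{Reduction to an Explicit Problem}

\begin{lemma}\label{lem:empirical}
Let $\hat\phi$ be defined like $\phi$, from the empirical law of $M$ independent outcomes. For every fixed $w$ with values in $[0,1]$, we have $\E|\hat\phi(w)-\phi(w)|\le C/\sqrt M$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, it suffices to bound the deviation of the empirical mean of $\ell_\sigma(w)$ uniformly in $\sigma$. For each outcome, $\sigma\mapsto\ell_\sigma(w)$ is continuous and nonincreasing, with values in $[0,1]$. It therefore equals $\Pr(Y>\sigma\mid\text{outcome})$ for an auxiliary variable $Y\in[0,\infty]$.

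By Jensen's inequality, the expected uniform deviation is at most that of the empirical distribution function of $M$ copies of $Y$. The latter deviation exceeds $u$ with probability at most $2e^{-2Mu^2}$ \cite{massart}. Integrating over $u$ proves the lemma.
\end{proof}

Starting from a node $x$, build a tree by giving every node $M$ children, obtained from $M$ independent outcomes. Children are generated when first needed and then stored. The tree is an explicit thinning problem. Let $\tilde v$ be its optimal value.

\begin{lemma}\label{lem:tree}
At the root, $\E|\tilde v(x)-v(x)|\le C\Lambda/\sqrt M$.
\end{lemma}

\begin{proof}
In the tree, changing $f$ to $f'$ changes $\min_t\av{(1-t)f}$ by at most $\av{|f-f'|}$. Hence $|\tilde v-v|\le\lambda\av{|\tilde v-v|}+\mathrm{err}$, where $\mathrm{err}$ is the error of the empirical Bellman update applied to the fixed function $v$. By Lemma~\ref{lem:empirical} and the usual bound for sample means, $\mathrm{err}$ has conditional expectation at most $C/\sqrt M$ at each tree node. Unrolling the inequality and taking expectations gives the result.
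\end{proof}

\subsection{Testing the Budget}\label{sec:budget}

In Secs.~\ref{sec:budget}--\ref{sec:step} we work in the setting of Prop.~\ref{prop:step}. Let $\xi_0=2^{-C_0q}\xi$, where $C_0$ is chosen at the end. Let $\xi_i=2^i\xi_0$, and let $I$ be the least index with $\xi_I\ge2$.

The symbol $\Gamma_i$ denotes a number of the form $2^{O(q(i+1))}$ that is at least one and may change from one occurrence to the next. It depends only on $q$ and $i$, and in particular not on $C_0$. We constantly use $\xi_0\le\delta\le w$, which gives $1+\Gamma_i\xi_0/w\le\Gamma_i$.

A \emph{query of level $i$} at $y$ returns an interval $[w^-,w^+]\subseteq[\delta,2]$ that contains $w(y)$ and has length at most $2\xi_i$. A query of level $I$ returns $[\delta,2]$ and needs no call to an estimator. For now we assume that all answers are correct.

Put $u=2\xi_i/w^-$. Then $u\le2^{i+1}$ and $w/w^-\le w^+/w^-\le1+u$. Since $(1+u)^q\le1+qu(1+u)^{q-1}$, we obtain
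\begin{equation}\label{eq:ratio}
1/w^-\le\Gamma_i/w,\qquad (w^+/w^-)^q\le1+\Gamma_i\xi_0/w .
\end{equation}

The next lemma shrinks a sum to a few terms by repeated importance resampling.

\begin{lemma}\label{lem:resample}
Consider $M$ items. Suppose that examining item $y$ at level $n\in\{i+1,\dots,I\}$ returns an interval of length at most $d_n(y)$. Let $m_i,\dots,m_{I-1}$ be positive integers. By examining all items at level $I$, and at most $m_n$ items at each level $i<n<I$, one can compute a number $o$ and weights $\omega\ge0$ supported on at most $m_i$ items such that
\[
\E\Big|o+\sum_y\omega(y)h(y)-\av h\Big|\le\sum_{n=i}^{I-1}\frac{\av{d_{n+1}}}{\sqrt{m_n}}
\]
for every fixed function $h$ that lies in all intervals that can be returned.
\end{lemma}

\begin{proof}
Start with $o=0$ and $\omega=1/M$. For $n=I,\dots,i+1$, examine the support of $\omega$ at level $n$, obtaining intervals $[e(y),e(y)+d(y)]$. Put $W=\sum\omega d$. Draw $m_{n-1}$ items independently with probabilities $\omega d/W$, and let $N(y)$ count the draws of $y$. Replace $(o,\omega)$ by
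\[
\omega'(y)=\frac{W\,N(y)}{m_{n-1}\,d(y)},\qquad o'=o+\sum(\omega-\omega')e,
\]
where $\omega'(y)=0$ whenever $\omega(y)d(y)=0$.

This changes $o+\sum\omega h$ by $\sum(\omega'-\omega)(h-e)$. Since $0\le h-e\le d$, the change has conditional mean zero and conditional standard deviation at most $W/\sqrt{m_{n-1}}$. The conditional mean of $\omega'$ is at most $\omega$, so $\E\omega\le1/M$ throughout and $\E W\le\av{d_n}$. Summing over $n$ proves the bound.
\end{proof}

\begin{lemma}[Budget test]\label{lem:budget}
There are numbers $a_i=\Gamma_i\xi_0$ with the following properties. Queries of level $i$ satisfy $(w^+/w^-)^q\le1+a_i/w$. Given a node, $\sigma>0$, $i\le I$ and $\eta\in(0,1)$, one can compute $B^-$ and $B^+$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:budget}
\Big\langle\frac{b^\sigma}{1+a_i/w}\Big\rangle\le B^-\le B(\sigma)\le B^+\le\big\langle b^\sigma(1+a_i/w)\big\rangle .
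\end{equation}
This takes at most $\Gamma_n/\eta^2$ queries of level $n$ for each $i\le n<I$, and none of lower level. For $i=I$ the test never fails.
\end{lemma}

\begin{proof}
Outcomes of infinite price contribute zero. For the others, put $b(z)=\min\{c,\ c^{1-q}(z/\sigma)^q\}$, so that $b:=b(w)=b^\sigma$. The function $b(\cdot)$ is nondecreasing, and $b(w^+)/b(w^-)\le(w^+/w^-)^q$. By \eqref{eq:ratio}, there is $a=\Gamma_i\xi_0$ such that all queries of level $i$ satisfy
\[
(w^+/w^-)^q\,(1+\xi_0/w^-)\le1+a/w .
\]
Define four fixed functions:
\[
h_1=\frac b{1+a/w},\qquad h_2=\frac b{1+\xi_0/w},\qquad h_3=b(1+\xi_0/w),\qquad h_4=b(1+a/w).
\]
A query of level $n>i$ yields the interval
$\big[\,b(w^-)/(1+a/w^-),\ b(w^+)(1+a/w^-)\,\big]$.
It contains all four functions. By \eqref{eq:ratio}, its length is at most $\Gamma_n\xi_0b/w$.

Let $\nu=\xi_0/(1+2a/\delta)^2$, which is at least $\xi_0/\Gamma_i$. Apply Lemma~\ref{lem:resample} with $m_n\le\Gamma_n/\eta^2$ large enough that its bound is at most $\eta\nu\av{b/w}/4$. By Markov's inequality, with probability at least $1-\eta$,
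\[
\Big|o+\sum\omega h_k-\av{h_k}\Big|\le\nu\av{b/w}\qquad(k=1,\dots,4).
\]
For $i=I$, take $o=0$ and $\omega=1/M$, which makes the left side zero.

Now query the support of $\omega$ at level $i$, and set
\[
B^-=o+\sum\omega\,\frac{b(w^-)}{1+\xi_0/w^-},\qquad
B^+=o+\sum\omega\,b(w^+)(1+\xi_0/w^-).
\]
The function summed in $B^-$ lies between $h_1$ and $h_2$. The one in $B^+$ lies between $h_3$ and $h_4$. By the choice of $\nu$, each of the four differences
\[
h_1-\frac b{1+2a/w},\qquad b-h_2,\qquad h_3-b,\qquad b(1+2a/w)-h_4
\]
is at least $\nu b/w$. Since $\omega\ge0$, this proves \eqref{eq:budget} with $a_i=2a$.
\end{proof}

\subsection{Deciding One Step}

A \emph{step} is an outcome together with a number $U\in(0,1)$. It is \emph{killed} if $U<t_w$. Steps of infinite price are declared to survive at once. For any other step, the \emph{test of level $i$} proceeds as follows.
\begin{enumerate}
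\item Query $y$ at level $i$, and set $\sigma^\pm=w^\pm/(cU^{p-1})$.
\item Run budget tests of level $i$ at $\sigma^-$ and at $\sigma^+$.
\item Declare the step killed if $B^+(\sigma^-)<1$, and surviving if $B^-(\sigma^+)>1$. Otherwise leave it undecided.
\end{enumerate}

\begin{lemma}\label{lem:decide}
There are deterministic rules $t_i^-\le t_w\le t_i^+$, not necessarily admissible, such that at every node
\begin{equation}\label{eq:width}
\av{w\,(t_i^+-t_i^-)}\le\Gamma_i\xi_0\av{t_i^-}.
\end{equation}
If both budget tests satisfy \eqref{eq:budget}, the test of level $i$ makes no false declaration, and it leaves the step undecided only if $t_i^-\le U\le t_i^+$.
\end{lemma}

\begin{proof}
\emph{No false declaration.} Let $\sigma=w(y)/(cU^{p-1})$, so that $\sigma^-\le\sigma\le\sigma^+$. The step is killed if and only if $\sigma>\tau$. If $B^+(\sigma^-)<1$, then $B(\sigma)<1$, and so $\sigma>\tau$. If $B^-(\sigma^+)>1$, then $B(\sigma)>1$, and so $\sigma<\tau$.

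\emph{Undecided steps.} Write $a=a_i$ and define
\[
\tau^+=\inf\big\{\sigma>0:\av{b^\sigma(1+a/w)}<1\big\},\qquad
\tau^-=\sup\big\{\sigma>0:\av{b^\sigma/(1+a/w)}>1\big\},
\]
with $\sup\emptyset=0$. Then $\tau^-\le\tau\le\tau^+$. Set
\[
t_i^-=\frac{t^{\tau^+}}{1+a/w},\qquad t_i^+=\min\big\{1,\ t^{\tau^-}(1+a/w)\big\}.
\]
Recall that $(w^+/w^-)^{q-1}\le1+a/w$. If $U<t_i^-$, then $\sigma^->\tau^+$, and \eqref{eq:budget} gives $B^+(\sigma^-)<1$. If $U>t_i^+$, then $t^{\tau^-}<1$ and $\sigma^+<\tau^-$, and \eqref{eq:budget} gives $B^-(\sigma^+)>1$. In both cases the step is decided.

\emph{Width.} For $0\le\sigma\le\sigma'$, we have pointwise
\begin{equation}\label{eq:pointwise}
w\,(t^\sigma-t^{\sigma'})\le\sigma'(b^\sigma-b^{\sigma'}),\qquad \sigma' b^{\sigma'}\le w\,t^{\sigma'} .
\end{equation}
The first inequality is trivial if $t^{\sigma'}=1$ or $c=\infty$. Otherwise $w=\sigma'c\,(t^{\sigma'})^{p-1}$, and it follows from the convexity of $t\mapsto t^p$. The second follows directly from \eqref{eq:response}.

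Suppose $\tau^+>0$. By continuity, $\av{b^{\tau^-}/(1+a/w)}\le1=\av{b^{\tau^+}(1+a/w)}$. Therefore
\[
\frac{\av{b^{\tau^-}-b^{\tau^+}}}{1+a/\delta}
\le\Big\langle\frac{b^{\tau^-}-b^{\tau^+}}{1+a/w}\Big\rangle
\le\Big\langle b^{\tau^+}\Big(1+\frac aw-\frac1{1+a/w}\Big)\Big\rangle
\le2a\av{b^{\tau^+}/w}.
\]
Multiplying by $\tau^+$ and using both parts of \eqref{eq:pointwise} gives
\begin{equation}\label{eq:middle}
\av{w\,(t^{\tau^-}-t^{\tau^+})}\le2a(1+a/\delta)\av{t^{\tau^+}} .
\end{equation}
This also holds if $\tau^+=0$, since then $\tau^-=0$. As $w\ge\delta$, it implies $\av{t^{\tau^-}}\le\Gamma_i\av{t^{\tau^+}}\le\Gamma_i\av{t_i^-}$. Finally, $w(t_i^+-t^{\tau^-})\le a\,t^{\tau^-}$ and $w(t^{\tau^+}-t_i^-)=a\,t_i^-$. Adding these two bounds to \eqref{eq:middle} proves \eqref{eq:width}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}\label{sec:step}

Write $V=V_{t_w}$. We first analyze an \emph{ideal run}, in which every wrong query answer and every failed budget test is replaced by the exact value.

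\emph{Samples.} A sample from $x_0$ consists of:
\begin{itemize}
\item a length $L$ with $\Pr(L=l)=(1-\lambda)\lambda^l$;
\item a path $x_0,\dots,x_L$ drawn without killing;
\item independent uniform variables $U_1,\dots,U_L$, one for each step;
\item a coin that \emph{wins} with probability $\Lambda\av r$, computed at $x_L$.
\end{itemize}
Let $Z$ indicate that the coin wins and no step is killed. Then $\E Z=V(x_0)$.

We process a sample at levels $I,I-1,\dots$ in this order. It is \emph{alive} if its coin wins and no step has been declared killed. At each level, we test all undecided steps if the sample is alive. Let $Z_i$ indicate that it is alive after level $i$. Then $Z\le Z_0\le\dots\le Z_I$. Define
\[
D_i=\mathbf 1\{\text{the coin wins, and }U_l\ge t_i^-\text{ at every step }l\}\cdot\#\{l:U_l\le t_i^+\}.
\]
A step with $U_l<t_i^-$ is never declared to survive, and it is declared killed if tested at level $i$. So the indicator in $D_i$ equals one whenever $Z_i=1$. By Lemma~\ref{lem:decide}, it follows that $Z_i-Z\le D_i$, and that the sample needs at most $D_i$ tests of level $i-1$.

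\emph{Few steps stay undecided.} By Thm.~\ref{thm:contract}, $V\le v+2q\delta\le(1+2q)w$. Let $V^-$ be the value of the rule $t_i^-$. Then
\[
V^--V=\lambda\av{(1-t_i^-)(V^--V)}+\lambda\av{(t_w-t_i^-)V}.
\]
By \eqref{eq:width} and \eqref{eq:once}, $V^--V\le\Gamma_i\xi_0$, and hence $V^-\le\Gamma_iw$.

The function $f(x_0)=\E D_i$ is bounded by $\Lambda$. Conditioning on the first step gives
\[
f=\lambda\av{(1-t_i^-)f}+\lambda\av{(t_i^+-t_i^-)V^-}.
\]
Applying \eqref{eq:width} and \eqref{eq:once} again, we find an absolute constant $C_1$ such that
\begin{equation}\label{eq:few}
\E D_i\le g_i:=2^{C_1q(i+1)}\xi_0 .
\end{equation}

\emph{The estimator.} We use the identity
\[
\E Z_0=\E Z_I-\sum_{i<I}\E(Z_{i+1}-Z_i).
\]
Estimate the first term from $\lceil\xi_0^{-2}\rceil$ samples. Estimate term $i$ of the sum from $n_i=\lceil2^ig_{i+1}/\xi_0^2\rceil$ fresh samples, processed down to level $i$.

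The variable $Z_{i+1}-Z_i$ takes values in $\{0,1\}$ and has mean at most $g_{i+1}$. The total variance is thus at most $3\xi_0^2$. The bias relative to $V(x_0)$ is at most $g_0$. By Chebyshev's inequality, the error is at most $g_0+10\xi_0$ with probability at least $0.97$. We choose $C_0$ so that this is at most $\xi$.

\emph{Cost.} By \eqref{eq:few}, the expected number of tests of level $n<I$ is at most
\[
g_{n+1}\sum_{i\le n}n_i\le N_n:=2^{n+2}(g_{n+1}/\xi_0)^2,
\]
and $N_n$ is of the form $\Gamma_n$. Run their budget tests with $\eta_n=2^{-n}/(400N_n)$. The probability that any budget test fails is then at most $0.01$. By Lemma~\ref{lem:budget}, the expected number of queries of level $n<I$ is at most
\[
\sum_{i\le n}N_i\big(1+2\Gamma_n/\eta_i^2\big)\le\Gamma_n .
\]
Answer each such query with the interval of radius $\xi_n$ around the median of $\Gamma_n$ calls to an estimator of $w$ with accuracy $\xi_n$, clipped to $[\delta,2]$. This makes the probability of any wrong answer at most $0.01$.

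There are at most $\Gamma_I\xi_0^{-2}$ samples, each of expected length at most $\Lambda$. Each step is tested at most $I+1$ times, and a test needs at most $M\Gamma_I$ operations besides its calls. Since $2^I\le4/\xi_0$, the remaining expected cost is at most $M\Lambda(2^q/\xi)^{O(q)}$.

Finally, abort if the number of calls at some level $n$ exceeds $200\cdot2^n$ times its bound, or if the remaining cost exceeds $100$ times its bound. The ideal run aborts with probability at most $0.02$. The real run differs from the ideal one with probability at most $0.02$. Hence the real run obeys the stated bounds and succeeds with probability at least $0.93$. \qed

\subsection{Proof of Theorem \ref{thm:value}}

First consider an explicit problem and the iterates \eqref{eq:iterates}. Let $C$ be the constant of Prop.~\ref{prop:step}, and put $k=Cq+1$. We claim that for some $K=2^{O(q^2)}$ with $K\ge2^k$, the iterate $w_j$ has, for each $\xi\le\delta_j$, an estimator with accuracy $\xi$ and cost at most
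\begin{equation}\label{eq:claim}
M\Lambda K^j(\delta_j/\xi)^k .
\end{equation}
This is clear for $j=0$. Suppose it holds up to $j$.

\emph{Rough estimates.} We first show that every accuracy $\xi>0$ for $w_j$ costs at most
\begin{equation}\label{eq:rough}
M\Lambda K^j(6q\delta_j/\xi)^k .
\end{equation}
For $\xi\ge2$ no call is needed, and for $\xi\le\delta_j$ we use \eqref{eq:claim}. Otherwise, let $n\le j$ be the least index with $3q\delta_n\le\xi$, or let $n=j$ if there is none. Estimate $w_n$ with accuracy $\delta_n$. By \eqref{eq:sandwich}, this estimates $w_j$ with accuracy $\xi$. The cost is at most $M\Lambda K^n$.

Consecutive terms of $(\delta_n)$ differ by a factor of at most two. Hence $\delta_n\ge\xi/(6q)$ and $K^n\le K^j(\delta_j/\delta_n)^k$. This proves \eqref{eq:rough}.

\emph{Induction step.} Let $\xi\le\delta_{j+1}$. By Prop.~\ref{prop:step} and \eqref{eq:rough}, estimating $w_{j+1}$ with accuracy $\xi$ costs at most
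\begin{align*}
&M\Lambda\Big(\frac{2^q}\xi\Big)^{Cq}+\sum_{i\ge0}2^{Cq(i+1)}M\Lambda K^j\Big(\frac{6q\,2^{Cq}\delta_j}{2^i\xi}\Big)^k\\
&\qquad\le M\Lambda K^j\Big(\frac{\delta_{j+1}}\xi\Big)^k\Big[2^{Cq^2+k}+2^{Cq+1}\big(12q\,2^{Cq}\big)^k\Big].
\end{align*}
Here we used $\delta_{j+1}^{-k}\le2^{k(j+1)}\le2^kK^j$. The bracket is $2^{O(q^2)}$ and does not involve $K$. Taking $K$ equal to it proves the claim.

\emph{Conclusion.} Let $J=\lceil2q\ln(9q/\eps)\rceil$. An estimate of $w_J$ with accuracy $\delta_J$ is within $3q\delta_J\le\eps/3$ of the optimal value. It costs at most $M\Lambda K^J=M\Lambda(q/\eps)^{O(q^3)}$.

Apply this to the tree of Lemma~\ref{lem:tree}, with $M=O(\Lambda^2/\eps^2)$ chosen so that the mean error of the tree is at most $\eps/3$. The median of $O(\log(1/\eps))$ runs on the same tree fails with probability at most $\eps/3$. Clipping it to $[0,1]$ gives mean error at most $\eps$. \qed

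\section{Occupation Measure and Robust Policy Gradient}

\subsection{Proof of Theorem \ref{thm:sampler}}

Consider lines 5--8 of Alg.~\ref{alg}, with a general $e$, with $M=\lceil e^{-2}\rceil$, and with independent value estimates. Let $\bar t$ be the conditional expectation of $t_1$ given the first outcome. All randomness is fresh at every step, so the simulated process follows the rule $\bar t$ exactly.

The rule $\bar t$ is admissible. Indeed, by Jensen's inequality and exchangeability,
\[
\av{c\,\bar t^{\,p}}\le\E[c_1t_1^p]=\E\Big[\frac1M\sum_kc_kt_k^p\Big]\le1 .
\]
It is also nearly optimal. The vector $(t_k)$ is optimal for the estimated values, whose mean error is at most $e$. By exchangeability and Lemma~\ref{lem:empirical},
\[
\av{\bar tv}=\E\Big[\frac1M\sum_kt_kv(y_k)\Big]\ge\E\hat\phi(v)-2e\ge\phi(v)-Ce .
\]
By \eqref{eq:difference}, $V_{\bar t}\le v+C\Lambda e$. Take $e=\eps/(CH)$ with $C$ large, and let $\hat P=P_0(1-\bar t)$. The value bound follows from Prop.~\ref{prop:worst} and $\lambda/(1+\lambda)\ge1/3$. The cost bound follows from Thm.~\ref{thm:value}. \qed

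\subsection{Proof of Lemma \ref{lem:stable}}

Best responses do not change when $w$ is rescaled, so here we write $v=v^\pi_\Uc$ and $t_*=t_v$.

\emph{One node.} We show that every admissible $t$ and every $\eta\in(0,1]$ satisfy
\begin{equation}\label{eq:local}
\av{|t-t_*|\,v}\le\eta+\frac{4q}\eta\av{(t_*-t)v}.
\end{equation}
Let $\psi(u)=\int_1^u(z^{p-1}-1)\,dz$. Since $|z^{p-1}-1|\ge\min\{|z-1|,1\}/(2q)$, we have $\psi(u)\ge\min\{(u-1)^2,|u-1|\}/(4q)$. Hence $|u-1|\le\eta+4q\psi(u)/\eta$.

Put $Q=(t_*-t)v+\tau c(t^p-t_*^p)/p$. Then $Q\ge0$, because $t_*$ attains $\ell_\tau(v)$. Also $\av Q\le\av{(t_*-t)v}$, because $\tau(B(\tau)-1)=0$.

Where $t_*=0$, either $v=0$ or $t=0$, so $|t-t_*|v=0$. Elsewhere, let $u=t/t_*$ and $v'=\tau c\,t_*^{p-1}$. Then $v'\le v$, with equality unless $t_*=1$. Consequently
\[
Q=(v-v')|t-t_*|+v't_*\psi(u),\qquad |t-t_*|\,v=(v-v')|t-t_*|+v't_*|u-1| .
\]
Thus $|t-t_*|v\le\eta+4qQ/\eta$ pointwise, which proves \eqref{eq:local}.

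A general $P\in\Uc$ equals $P_0(1-t)+(P-P_0)_+$ with $t$ admissible. The second part is nonnegative and $4q/\eta\ge1$. So \eqref{eq:local}, averaged over actions in the $(s,a)$-rectangular case, gives at every state
\begin{equation}\label{eq:state}
\sum_{a,s'}\pi(a|s)\,|P-P_*|(s'|s,a)\,v(s')\le\eta+\frac{4q}\eta\sum_{a,s'}\pi(a|s)\,(P-P_*)(s'|s,a)\,v(s').
\end{equation}

\emph{Whole paths.} Let $W_P$ be the measure that gives the path $(s_0,a_0,\dots,s_L,a_L)$ of \eqref{eq:reinforce} its probability times $R(s_L,a_L)$. Let $\Sigma$ be the sum of its scores. Then $\nabla\rho^\pi_P=\int\Sigma\,dW_P$ and $\int\norm\Sigma^2dW_P\le H$.

Let $m(s)=\sum_l\gamma^{l+1}\Pr_P(s_l=s)$, which has total mass at most $H$, and let $\Delta=\rho^\pi_P-\rho^\pi_\Uc$. Telescope between $P$ and $P_*$, using $P$ before a given step and $P_*$ after it. This shows that $\Delta$ is the $m$-integral of the sum on the right of \eqref{eq:state}. It also shows that $\norm{W_P-W_{P_*}}_1$ is at most the $m$-integral of the left side. Therefore
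\[
\norm{W_P-W_{P_*}}_1\le\inf_{0<\eta\le1}\big(H\eta+4q\Delta/\eta\big)\le5q\sqrt{H\Delta}.
\]
By the Cauchy--Schwarz inequality, $\norm{\nabla\rho^\pi_P-\nabla\rho^\pi_{P_*}}^2\le2H\norm{W_P-W_{P_*}}_1$. The lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By the proof of Thm.~\ref{thm:sampler}, Alg.~\ref{alg} runs REINFORCE on a fixed kernel $\hat P\in\Uc$ with $\rho^\pi_{\hat P}-\rho^\pi_\Uc=O(He)$. By Lemma~\ref{lem:stable} and the choice of $e$, both outputs have bias at most $\eps/2$. By Chebyshev's inequality, both are within $\eps/2$ of their means with probability at least $1-\eps/2$.

The expected total number of steps is $O(H^2/\eps^3)$. Aborting at $2/\eps$ times this bound adds at most $\eps/2$ to the failure probability. Each step costs $(qH/\eps)^{O(q^3)}$. \qed

\subsection{Proof of Corollary \ref{cor:ascent}}

For fixed $P$, the return is $\sqrt H$-Lipschitz in $\theta$. Its Hessian $\int(\Sigma\Sigma^\top+\nabla\Sigma)\,dW_P$ has norm at most $2H$. Suppose $\norm{\theta-\theta'}\le h\le1$. Then a worst kernel for $\theta'$ has excess return at most $2\sqrt Hh$ at $\theta$. By Lemma~\ref{lem:stable}, the robust gradients at $\theta$ and $\theta'$ differ by at most $C\sqrt qHh^{1/4}$. Choose $h$ so that this equals $\eps/4$.

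At each iterate, estimate the gradient within $\eps/4$. If $\norm{\hat g}\le3\eps/4$, stop; the true gradient then has norm at most $\eps$. Otherwise move a distance $h$ along $\hat g$, which raises the robust return by at least $h\eps/4$. There are thus at most $4/(h\eps)$ moves. Applying Thm.~\ref{thm:main} with accuracy $h\eps^2/5$ makes all estimates succeed with probability at least $1-\eps$. \qed

\subsection{Proof of Proposition \ref{prop:usual}}

Let $\Uc$ be the episodic ball obtained by treating entry into $\mathcal F$ as termination. Take a worst kernel of the usual ball. Resetting its rows on $\mathcal F$ to the nominal ones keeps it in that ball and removes all reward collected after a visit to $\mathcal F$. By minimality there is no such reward. Its return and gradient are therefore those of its restriction to $\St$, which belongs to $\Uc$.

Conversely, let $\eta=(D/F)^{1/q}$. On $\St$, remove the mass $(1-\eta)(P_0-P_*)$ from each row, and spread it evenly over $\mathcal F$. By H\"older's inequality, the $\ell_p$ norm of the added part is at most $\eta$ times that of the removed part. The total perturbation has norm at most $(1-\eta)(1+\eta)\beta\le\beta$, so this kernel lies in the usual ball. Its return is at most $\rho^\pi_\Uc+H\eta$.

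Hence every worst kernel of the usual ball restricts to a member of $\Uc$ with excess return at most $H\eta$. By Lemma~\ref{lem:stable} and the assumption on $F$, its return and gradient are within $\eps/2$ of $\rho^\pi_\Uc$ and $\partial\rho^\pi_\Uc$. Apply Thm.~\ref{thm:main} with accuracy $\eps/2$. \qed

\section{Complexity Analysis}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix a small $\alpha>0$ and an integer $d\ge1$. Put
\[
\varrho=(2\alpha)^{1/p},\qquad T=\lfloor1/(34\varrho)\rfloor,\qquad H=T+1 .
\]

\emph{The instance.} The states form a complete $M$-ary tree of depth $dH$. There is one action, so the two kinds of rectangularity coincide. The process starts at the root, moves to a uniform child, and ends after reaching a leaf. The radius is given by $\beta^p=2\alpha M^{1-p}$, so admissibility reads $\av{t^p}\le2\alpha$. Only leaves carry rewards, and these rewards are the only unknown data.

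Nodes whose depth is a multiple of $H$ are called \emph{gates}, and each gate holds a bit. The bit of the root is hidden. The bit of a leaf is its reward. Each child of a gate starts a \emph{block}, which is a subtree with positions $0,\dots,T$ whose last nodes are the next gates. The \emph{input} of a block is the bit of the gate above it.

Within a block, nodes are flagged at random. The first node is unflagged, and the children of a flagged node are flagged. An unflagged node at a position below $T$ behaves as follows.
\begin{itemize}
\item If the input is $0$, it flags each child independently with probability $\alpha$.
\item If the input is $1$, it is \emph{hot} with probability $1/16$, independently of other nodes. A hot node flags each child independently with probability $16\alpha$. A node that is not hot flags none.
\end{itemize}
The \emph{outputs} of the block are the flags at position $T$. They are the bits of the next gates.

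Call the instance \emph{regular} if at every node the fractions of flagged children and of hot children are within a factor of two of their conditional expectations. The number of nodes is polynomial in $M$, and each node violates this with probability exponentially small in $M$. For large $M$, the instance is therefore regular with probability at least $0.99$ under either root bit.

\emph{Values of regular instances.} If the root bit is $0$, the adversary can kill every transition to a flagged node. The robust return is then zero.

Now start from a gate of bit $1$, under any admissible rule. By H\"older's inequality, from a set of children of nominal probability $f$, the adversary removes at most a fraction $(2\alpha/f)^{1/p}$. For $0\le l<T$, consider the event that positions $0,\dots,l-1$ are unflagged, position $l$ is hot, and positions $l+1,\dots,T$ are flagged, all without killing. For small $\alpha$ we have the following bounds.
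\begin{itemize}
\item Each of the first $l$ steps succeeds with probability at least $1-32\alpha-\varrho\ge1-17\varrho$. All of them succeed with probability at least $1/2$.
\item Hot children have nominal probability at least $1/64$, of which at least $1/128$ remains.
\item The flagged children of a hot node have nominal probability at least $8\alpha$. At least $4\alpha$ remains, since $p\le2$.
\item The remaining steps survive with probability at least $1-T\varrho\ge1/2$.
\end{itemize}
These $T$ events are disjoint, so a next gate of bit $1$ is reached with probability at least $T\alpha/128$. Since $\gamma^H\ge1/4$, root bit $1$ gives
\[
\rho^\pi_\Uc\ge H^{-1}(T\alpha/512)^d .
\]

\emph{Simulating one block.} We answer adaptive requests for the outputs of a block with the correct joint law, while rarely reading its input. On each request, determine the missing flags along the path to the requested node, from the top. Each flag is drawn from its conditional law given the flags already determined. Hotness is never determined.

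If the parent is flagged, there is nothing to draw. If the parent is unflagged and has no determined child, the flag has probability $\alpha$ under both inputs. The only other case is an unflagged parent with a determined child, and it occurs at most once per request. There, the conditional probability is at most $16\alpha$ under both inputs. Draw a uniform variable, and read the input only if this variable is at most $16\alpha$. Thus each request reads the input with conditional probability at most $16\alpha$.

\emph{Composition.} Condition on everything above the bottom blocks, and replace those blocks by this simulation. Reading an input is then a request for an output of the block above. Repeat the replacement upwards, one layer at a time. The law of the algorithm's observations does not change.

A simulator call reveals at most one leaf reward. The expected number of requests shrinks by a factor $16\alpha$ in each layer. An algorithm with $n$ calls therefore causes the root bit to be read with probability at most $n(16\alpha)^d$. This bounds the total variation distance between its observations under the two root bits.

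Take the largest $d$ with $H^{-1}(T\alpha/512)^d>2\eps$. A correct algorithm identifies each root bit with probability at least $0.99\cdot2/3$, so $n\ge0.3\,(16\alpha)^{-d}$. For fixed $\alpha$, this is at least a constant times $\eps^{-k(\alpha)}$, where
\[
k(\alpha)=\frac{\ln(1/(16\alpha))}{\ln(512/(T\alpha))}.
\]
Since $T\alpha=\Theta(\alpha^{1/q})$, we have $k(\alpha)\to q$ as $\alpha\to0$. This includes the case $q=\infty$. Choosing $\alpha$ with $k(\alpha)>k$ proves the claim for the return.

For the gradient, add an initial state of radius zero with two actions. One enters the tree and the other ends the episode. Let the first have probability $1/(1+e^{-\theta})$. At $\theta=0$, the robust gradient is $\gamma/4$ times the robust value of the root, so the same argument applies. \qed

\subsection{Proof of Proposition \ref{prop:density}}

Let $k=\lceil2^q\rceil$, and let $N$ be a multiple of $k$. Take $N$ states that give reward one and then end the episode. Add an initial state with reward zero, one action and radius $N^{-1/q}$.

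If its row is uniform on all $N$ states, the adversary can delete the whole row, and the robust return is zero. If the row is uniform on a random subset of size $N/k$, the adversary can delete mass at most $k^{-1/q}\le1/2$, and the robust return is at least $1/8$.

Conditionally on no repetition, $n$ draws from the row have the same law in both cases. A repetition has probability at most $n^2k/N$. Distinguishing the two cases therefore requires $n=\Omega(\sqrt{N/k})$. \qed

\end{document}
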